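\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sB}{\mathsf{B}}
\begin{document}
\title{The number of groups needed for blind splitting of scan windows on planar maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a planar graph on $n$ districts, and let the scan windows be its connected sets of at most $r$ districts, $r\ge2$.
The recursion of Kuriki, Takahashi and Hara for the $p$-value of a scan statistic has a cost polynomial in the total count.
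To lower the degree of this polynomial, they split the windows at random into groups.
We determine what can be achieved by any splitting that does not look at the map.
For fixed $r$, a fixed number $g$ of groups and a sufficiently large fixed bound on the number of neighbors of a district, the optimal worst-case expected degree is of order $\sqrt n$ if $g\le 2^r-2$, and of order $\sqrt{\log n}$ if $g\ge 2^r-1$.
The case $g=2^r-1$ leads to site percolation at density exactly $1/2$.
For this model we prove that, in every planar graph with four marked sides, the probability of having both $a\ge1$ disjoint horizontal and $b\ge1$ disjoint vertical black crossings is at most $e^{-cab}$, where $c>0$ is an absolute constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V=\{1,\ldots,n\}$ be a set of districts, and let $G$ be a simple planar graph on $V$, which we call the \textit{map}.
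For $r\ge2$, let
\[
 \cZ_r(G)=\{Z\subset V \mid 1\le |Z|\le r,\ Z \mbox{ is connected in } G\}
\]
be the family of scan windows.
Suppose that $N$ events are distributed multinomially over the districts, and that a statistic $\varphi_Z$ is computed from the counts in each window.
The multiplicity-adjusted $p$-value of an observed maximum $t$ is $P(\max_Z\varphi_Z\ge t)$.

\citet{KTH15} evaluate this probability by a recursion that uses $O(N^{\deg})$ summations, where the degree $\deg$ is determined by the way the windows overlap.
In their analysis of 44 municipalities with $r=2$, the degree was 8 and the computation was out of reach.
They split the windows at random into two groups, each of which turned out to have degree 6, and added the two $p$-values.
With $g$ groups, such a sum lies between the true $p$-value and $g$ times that value, so one wants $g$ to be small.

In this paper we ask how many groups a random splitting needs, and how far it can lower the degree.
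We allow every \textit{blind} splitting, that is, every random assignment of sets of districts to groups whose law does not depend on the map.
Fix $r$, $g$ and a sufficiently large bound on the number of neighbors of a district.
We show that, for the best blind splitting and the worst map, the expected largest degree of a group is
\[
 \Theta(\sqrt n)\quad\mbox{if } g\le 2^r-2,\qquad
 \Theta(\sqrt{\log n})\quad\mbox{if } g\ge 2^r-1 .
\]
The first order is the same as with no splitting.
For $r=2$, where the bound on the number of neighbors can be dropped, two groups therefore gain only a constant factor in the worst case, whereas three groups attain the optimal order.
The good rule tosses coins for the districts.
Assigning the windows independently and uniformly fails on some maps for every fixed number of groups.

When the map may be inspected, the problem is different and well understood.
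Layering \citep{Baker94,DeVos04} yields parts of bounded treewidth, and the edges of a planar graph can be split into two outerplanar graphs \citep{Goncalves05}.
Our result measures what is lost when randomness replaces this inspection.
The number $2^r-1$ comes from the coverings of $r$-sets by partitions studied by \citet{FG91}, and our rule uses the affine construction from that theory.

The main difficulty is to bound the treewidth of the graph induced by a random half of the vertices of an arbitrary planar graph.
The closest published result we know is that of \citet{LM17}: bond percolation on a square grid with $n$ vertices has treewidth $\Theta(\sqrt{\log n})$ at densities below $1/2$, and $\Theta(\sqrt n)$ above $1/2$.
We need density exactly $1/2$, and a graph with no symmetry.
On critical lattices, estimates with a quadratic exponent go back to \citet{Aizenman97}.
They use box-crossing bounds, whose proofs exploit symmetries of the lattice (see \citet{KST23}).
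For general planar graphs, \citet{Peled20} obtained connectivity estimates at a small universal density, and \citet{GHZ25} proved that at densities up to $1/2$ the number of infinite clusters is zero or infinite.
We prove a quantitative inequality at density $1/2$, valid for all finite planar graphs, whose exponent is optimal up to a constant factor (Theorem \ref{thm:cross}).

Section \ref{sec:split} describes the splitting rules and states the results about them.
Section \ref{sec:cross} proves the crossing inequality.
Sections \ref{sec:upper} and \ref{sec:lower} give the upper and the lower bounds on the degree, and Section \ref{sec:summary} contains some closing remarks.

\section{Random splitting of scan windows}
\label{sec:split}

\subsection{The degree of the recursion}

Let $\cZ$ be a family of subsets of $V$.
The recursion of \citet{KTH15} uses a sequence $B_1,\ldots,B_m$ with union $V$ such that each window lies in some $B_i$, and such that for each $i<m$ there is $k(i)>i$ with $B_i\cap\bigcup_{j>i}B_j\subset B_{k(i)}$.
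Its number of summations is a polynomial in $N$ of degree
\[
 \max\Bigl(\max_{i<m}\bigl(|B_i|+|k^{-1}(i)|\bigr),\ |B_m|+|k^{-1}(m)|-1\Bigr).
\]
We write $\deg(\cZ)$ for the minimum of this number over all such sequences.

Let $H(\cZ)$ be the graph on $V$ in which two districts are adjacent if they share a window, and let $\tw$ denote treewidth.
A sequence as above is a rooted tree decomposition of $H(\cZ)$ in which children are listed before parents.
Conversely, by duplicating bags, any tree decomposition can be given at most two children per node.
Hence
\begin{equation}
\label{degtw}
 \tw(H(\cZ))\le\deg(\cZ)\le\tw(H(\cZ))+3 .
\end{equation}

A \textit{bramble} is a family of connected vertex sets, any two of which intersect or are joined by an edge.
Its \textit{order} is the least size of a set meeting all its members.
A graph has treewidth at least $k-1$ if and only if it has a bramble of order at least $k$ \citep{ST93}.

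\begin{definition}
A blind splitting into $g$ groups is a random function $\chi$ from the nonempty subsets of $V$ of size at most $r$ to $\{1,\ldots,g\}$.
Its law may depend on $n$, but not on the map.
For a map $G$, group $i$ is $\cZ^{(i)}=\{Z\in\cZ_r(G)\mid\chi(Z)=i\}$.
\end{definition}

\subsection{Rules based on labels}

Consider first the case $r=2$.
Give each district two fair random bits.
Put a pair of districts into group 1 if their first bits agree.
Otherwise put it into group 2 if their second bits agree, and into group 3 if they do not.
In group 3 the sums of the two bits agree modulo 2.
Thus, for each group, the districts fall into two random halves, and no window of the group meets both halves.
The general form of this rule is as follows.

\begin{algorithm}\ %
\label{alg:parity}
\begin{itemize}
\item[Step 1.] Give the districts independent uniform labels $\xi_v\in\mathbb{F}_2^r$.
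\item[Step 2.] Index $2^r-1$ groups by the nonzero vectors $u\in\mathbb{F}_2^r$, in a fixed order.
Assign $Z$ to the first $u$ for which $u\cdot\xi_v$ is constant over $v\in Z$.
\end{itemize}
\end{algorithm}

Such a $u$ exists, since it has to satisfy at most $r-1$ homogeneous linear equations.

More generally, a \textit{label rule} gives the districts independent labels from a finite set $\Lambda$, with a common law $\pi$ of full support.
Given the labels, the windows are assigned independently, each with a law that depends only on the multiset of its labels.
The rule does not depend on $n$.
For a group $i$, consider the multisets of size at least two that are sent to $i$ with positive probability.
They form a hypergraph on the labels occurring in them, and we call its connected components the \textit{classes} of group $i$.
Let
\[
 \rho=\max\{\pi(A)\mid A \mbox{ is a class of some group}\}.
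\]
Algorithm \ref{alg:parity} has $\rho\le1/2$, because each class lies in an affine hyperplane.
Independent assignment of the windows is the case of a single label, and has $\rho=1$.

\begin{theorem}
\label{thm:label}
Fix $r\ge2$ and a label rule.

(i) Suppose that $\rho\le1/2$.
For each $\Delta$ there is a constant $C$ such that, on every map with $n\ge2$ districts and at most $\Delta$ neighbors per district,
\[
 P\Bigl(\max_i\deg(\cZ^{(i)})\le C\sqrt{\log n}\Bigr)\ge1-1/n .
\]
When $r=2$, $C$ does not depend on $\Delta$.

(ii) Suppose that $\rho>1/2$.
There are $c>0$ and maps with $n\to\infty$ districts and a bounded number of neighbors per district, on which $\max_i\deg(\cZ^{(i)})\ge c\sqrt n$ with probability tending to one.
\end{theorem}

\subsection{The optimal number of groups}

Define
\[
 d(n;r,g,\Delta)=\inf_\chi\,\max_G\,E\Bigl[\max_i\deg(\cZ^{(i)})\Bigr],
\]
where $\chi$ ranges over all blind splittings into $g$ groups, and $G$ over the maps on $V$ with at most $\Delta$ neighbors per district.

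\begin{theorem}
\label{thm:main}
For $r\ge2$ and $g\ge1$ there is $\Delta_0$ such that, for each fixed $\Delta\ge\Delta_0$, as $n\to\infty$,
\[
 d(n;r,g,\Delta)=\begin{cases}
 \Theta(\sqrt n) & (g\le2^r-2),\\
 \Theta(\sqrt{\log n}) & (g\ge2^r-1).
 \end{cases}
\]
When $r=2$, the same holds for $\Delta=\infty$.
\end{theorem}

\citet{FG91} showed that if $2^r-1$ partitions of a set are such that every $r$-subset lies in some block, then some block contains at least half of the set.
Replacing each label by a number of points nearly proportional to its mass, we see that every label rule with $2^r-1$ groups has $\rho\ge1/2$.
So a label rule with the optimal number of groups cannot avoid the boundary case $\rho=1/2$ of Theorem \ref{thm:label}.

\section{Crossing probabilities at density one half}
\label{sec:cross}

\subsection{Quads}

A \textit{quad} is a finite simple plane graph $Q$ whose outer face is bounded by a cycle of four vertices $\sL,\sT,\sR,\sB$ (left, top, right, bottom).
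The other vertices are called \textit{inner}.
They are colored black or white independently, each color with probability $1/2$.
A \textit{horizontal crossing} is a path of inner vertices from a neighbor of $\sL$ to a neighbor of $\sR$.
A \textit{vertical crossing} runs in the same way from a neighbor of $\sT$ to a neighbor of $\sB$.
Let $\cE(a,b)$ be the event that there are $a$ vertex-disjoint black horizontal crossings and also $b$ vertex-disjoint black vertical crossings.

\begin{theorem}
\label{thm:cross}
There is an absolute constant $c_0>0$ such that, for every quad and all integers $a,b\ge1$,
\[
 P(\cE(a,b))\le e^{-c_0ab}.
\]
\end{theorem}

For the $a\times b$ grid the probability is $2^{-ab}$.
Any two black sets in $\cE(a,b)$ have at least $ab$ common vertices.
At a density $p<1/2$, this alone gives the bound $(p/(1-p))^{ab}$ by the random walk method for intersecting families \citep{Frankl87}.
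At $p=1/2$ an $ab$-intersecting family can have probability arbitrarily close to $1/2$, and another argument is required.

For increasing events $A$ and $B$, let $A\circ B$ be the event that they are guaranteed by disjoint sets of black vertices.
Let $\overline B$ be the image of $B$ under the exchange of the two colors.
We use the inequalities
\begin{align}
 P(A\circ B)&\le P(A)P(B), \label{BK}\\
 P(A\circ B)&\le P(A\cap\overline B). \label{Reimer}
\end{align}
The first is due to \citet{BK85}.
The second, which holds at density $1/2$, is the main lemma of \citet{Reimer00}.

The inner neighbors of $\sL$ are called \textit{terminals}.
The edges at $\sL$ order them linearly from $\sT$ to $\sB$, and an \textit{interval} is a set of consecutive terminals.
Together with $\sT$ and $\sB$, the terminals are cyclically ordered.
The Jordan curve theorem gives the following fact.
\begin{itemize}
\item[(J)] If $u_1,u_2,u_3,u_4$ are distinct neighbors of $\sL$ in cyclic order, then in $Q-\sL$ every path from $u_1$ to $u_3$ meets every path from $u_2$ to $u_4$.
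\end{itemize}

\begin{lemma}
\label{lem:Y}
Given three disjoint intervals, the probability that some connected black set meets all three is at most $1/2$.
So is the probability that some connected black set is adjacent to each of $\sL$, $\sT$ and $\sB$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to show that a black and a white set of the stated kind cannot coexist.
In the first case, choose a terminal of each set in each interval.
The color changes at least three times along these six terminals, so four of them alternate, contrary to (J).
In the second case, the two sets and a new vertex in the outer face would give a $K_{3,3}$ minor of a planar graph.
\end{proof}

\subsection{Summing over the position of an interval}

We shall apply Lemma \ref{lem:Y} to many disjoint triples of intervals.
The positions of these intervals are random, and the number of terminals is unbounded.
The next lemma makes the union bound over each position cost only a factor $32/31$.

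A \textit{target} is a nonempty interval, or one of the sets $\{\sT\}$ and $\{\sB\}$.
A black path from an interval to a target consists of black inner vertices, except that it ends at $\sT$ or $\sB$ if that is the target.
White paths are defined likewise.
Let $F(I;J,K)$ be the event that there are 120 black paths with no inner vertex in common to any two, of which 60 go from $I$ to $J$ and 60 from $I$ to $K$.

\begin{lemma}
\label{lem:net}
Let $W$ be an interval and let $J,K$ be targets such that $J,W,K$ are disjoint and in this cyclic order.
There are deterministic intervals $I(y)\subset W$, $y\in W$, with the following properties.

(i) Every nonempty interval $I\subset W$ contains a terminal $y$ such that $I\subset I(y)$.

(ii) $\sum_{y\in W}P\bigl(F(I(y);J,K)\bigr)^{1/10}\le32/31$.
\end{lemma}

\begin{proof}
For an interval $I\subset W$, let $\nu(I)$ be the probability that there are a black path from $I$ to $J$ and a white path from $I$ to $K$.
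Group the 120 paths into 60 pairs, each with one path to $J$ and one to $K$.
Then (\ref{BK}) and (\ref{Reimer}) give
\begin{equation}
\label{Fnu}
 P(F(I;J,K))\le\nu(I)^{60}.
\end{equation}
Let $I'$ and $I''$ be disjoint subintervals of $I$, with $I'$ first.
By (J), a white path from $I'$ to $K$ excludes a black path from $I''$ to $J$.
Hence
\begin{equation}
\label{super}
 \nu(I')+\nu(I'')\le\nu(I).
\end{equation}

For a nonempty $I$, define its median as the last $y\in I$ with $\nu(I_{<y})\le\nu(I)/2$.
Either $I_{>y}$ is empty or $\nu(I_{\le y})>\nu(I)/2$.
In both cases $\nu(I_{>y})\le\nu(I)/2$, by (\ref{super}).
Starting from $W$ at depth 0, split each nonempty interval $I$ at its median $y$ into $I_{<y}$ and $I_{>y}$, and put $I(y)=I$.
Every terminal of $W$ is used exactly once as a median.

For (i), follow the intervals of this binary tree that contain the given interval, until a median falls in it.
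For (ii), there are at most $2^h$ intervals at depth $h$, and each has $\nu\le2^{-h}$.
By (\ref{Fnu}), the sum is at most $\sum_{h\ge0}2^h2^{-6h}=32/31$.
\end{proof}

The disjointness behind (\ref{super}), combined with an exchange of colors, is the classical argument for the half-plane two-arm exponent on the triangular lattice (see the appendix of \citet{LSW02}).
Here $\nu$ takes the place of Euclidean length.

\subsection{A strip of bounded width}

A vertical crossing $\gamma$, extended to $\sT$ and $\sB$, cuts $Q$ into a left and a right side.
Keep the part of $Q$ on or to the left of this curve, contract $\gamma$ to one vertex in the role of $\sR$, and discard loops and repeated edges.
This gives a quad $Q^-_\gamma$, whose inner vertices are those strictly to the left of $\gamma$.
Define $Q^+_\gamma$ symmetrically.
Terminals of $Q^-_\gamma$ are terminals of $Q$, in the same order.

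\begin{lemma}
\label{lem:strip}
For every quad $Q$ and integer $q\ge1$, the probability that $\cE(720q,120)$ occurs in $Q^-_\gamma$ for some vertical crossing $\gamma$ is at most $(4/5)^q$.
\end{lemma}

\begin{proof}
\textit{Step 1: A family of events.}
Put $m=3q$, and let $y=(y_1<\cdots<y_m)$ be a sequence of terminals of $Q$.
Let $W_1$ be the set of all terminals, and for $j>1$ let $W_j$ be the set of terminals after $y_{j-1}$.
Put $J_j=\{x\in W_j\mid x\le y_j\}$.
For each $j$, apply Lemma \ref{lem:net} in $Q$ to
\[
 (W,J,K)=\begin{cases}
 (W_j,\{\sT\},\{\sB\}) & (j=1,2),\\
 (W_j,J_{j-1},J_{j-2}) & (j\ge3).
 \end{cases}
\]
This triple depends only on $y_1,\ldots,y_{j-1}$.
Denote the resulting intervals by $I_j(\cdot)$, and put $F_j=F(I_j(y_j);J,K)$.

We define six events depending on $y$.
Let $E_0$ be the event that there are $q$ disjoint connected black sets, the $h$th of which meets $J_{3h-2}$, $J_{3h-1}$ and $J_{3h}$.
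Let $E_1=F_1$ and $E_2=F_2$.
For $s=3,4,5$, let $E_s=F_s\circ F_{s+3}\circ\cdots$, with indices up to $m$; an empty product is the sure event.
By Lemma \ref{lem:Y} and (\ref{BK}), the event $C_y=\bigcap_{s=0}^5E_s$ satisfies
\[
 P(C_y)\le P(E_0)^{1/2}\prod_{s=1}^5P(E_s)^{1/10}
 \le2^{-q/2}\prod_{j=1}^mP(F_j)^{1/10}.
\]
Sum over $y_m$, then over $y_{m-1}$, and so on.
Lemma \ref{lem:net} (ii) yields
\[
 \sum_yP(C_y)\le2^{-q/2}(32/31)^{3q}\le(4/5)^q .
\]
It remains to show that the event in the lemma implies $C_y$ for some $y$.

\textit{Step 2: Disjoint pieces of the strip.}
In $Q^-_\gamma$, take 120 disjoint black vertical crossings, and disjoint black horizontal crossings $P_1,\ldots,P_{720q}$.
We call the first vertex of $P_i$ its \textit{foot}, and number the $P_i$ in the order of their feet.
The curve formed by $\sL$, $P_i$ and the right vertex of $Q^-_\gamma$ separates $\sT$ and $P_1,\ldots,P_{i-1}$ from $\sB$ and the remaining horizontal crossings.
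So along a vertical crossing, the indices of the $P_i$ visited begin with 1, end with $720q$, and change by at most one at a time.

For $i<i'$, take from each vertical crossing the segment from its last visit to $P_i$ until its next visit to $P_{i'}$.
This segment meets each of $P_i,\ldots,P_{i'}$ and none of the other horizontal crossings.
Let $M[i,i']$ be the union of these 120 segments and $P_i,\ldots,P_{i'}$.
It is connected and black.
If $i'<h$, each of its segments ends before the last visit of that vertical crossing to $P_h$.
Therefore the graphs $M[i,i']$ for disjoint ranges of indices are vertex-disjoint.

\textit{Step 3: Choice of $y$.}
Divide the horizontal crossings into consecutive batches
$\mathcal U_1,\mathcal V_1,\ldots,\mathcal U_m,\mathcal V_m$ of 120 crossings each.
Choose $y_1,y_2,\ldots$ in turn, applying Lemma \ref{lem:net} (i) to the interval spanned by the feet of $\mathcal V_j$.
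This interval lies in $W_j$, since $y_{j-1}$ was chosen in the span of the feet of $\mathcal V_{j-1}$.
Then $I_j(y_j)$ contains the feet of $\mathcal V_j$, and $J_j$ contains the feet of $\mathcal U_j$.

For $j\ge3$, let $M_j$ be the graph of Step 2 for the range of the six batches from $\mathcal U_{j-2}$ to $\mathcal V_j$.
The graphs $M_3,M_6,\ldots,M_m$ show that $E_0$ occurs.

In $M_j$, take as sources the feet of $\mathcal V_j$, and as sinks 60 feet of $\mathcal U_{j-1}$ and 60 feet of $\mathcal U_{j-2}$.
A set of fewer than 120 vertices misses the horizontal crossing of some source, that of some sink, and one of the vertical segments.
So it does not separate the sources from the sinks.
Menger's theorem gives 120 disjoint paths in $M_j$, which guarantee $F_j$.
Since $M_s,M_{s+3},\ldots$ are disjoint, $E_3$, $E_4$ and $E_5$ occur.

For $j=1,2$, use the same sources in the union of all the crossings.
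Take as sinks the first vertices of 60 vertical crossings and the last vertices of the other 60.
Fewer than 120 vertices miss the horizontal crossing of some source and some whole vertical crossing.
Menger's theorem now gives $F_j$, so $E_1$ and $E_2$ occur.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
We use the standard exploration by leftmost crossings \citep{Kesten82}.
If there is a black vertical crossing, there is one, $\Gamma_1$, that has all the others on it or to its right.
It is obtained from the outer boundary of the 2-connected graph formed by the path $\sT\sR\sB$ and all the extended black vertical crossings.
The event $\Gamma_1=\gamma$ depends only on the colors on or to the left of $\gamma$, because an excursion of a black crossing to the left of a black $\gamma$ can be spliced into $\gamma$.

Let $\Gamma_{j+1}$ be the leftmost black vertical crossing of $Q^+_{\Gamma_j}$, when it exists.
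Given $\Gamma_j$ and the colors on or to its left, the colors in $Q^+_{\Gamma_j}$ are still independent and fair.
Disjoint vertical crossings are ordered from left to right, and all but the first lie strictly to the right of $\Gamma_1$.
Hence, on $\cE(a,b)$, the crossing $\Gamma_j$ exists for $j\le b$, and $Q^+_{\Gamma_j}$ has $b-j$ disjoint black vertical crossings.
If $j<b$, the parts of the horizontal crossings after their last visits to $\Gamma_j$ are nonempty, so $\cE(a,b-j)$ occurs in $Q^+_{\Gamma_j}$.
Likewise, for $2\le j\le b$, $\cE(a,j-1)$ occurs in $Q^-_{\Gamma_j}$.

Let $\phi(a,b)$ be the supremum of $P(\cE(a,b))$ over all quads, and put $\phi(a,0)=1$.
Taking $j=121$ and using Lemma \ref{lem:strip}, we obtain
$\phi(a,b)\le(4/5)^{\lfloor a/720\rfloor}\phi(a,b-121)$ for $b\ge121$.
Thus
\[
 \phi(a,b)\le(4/5)^{\lfloor a/720\rfloor\lfloor b/121\rfloor},
\]
which proves the theorem when $\min(a,b)\ge720$.

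On $\cE(1,b)$, there is a connected black set on or to the left of $\Gamma_1$ that is adjacent to $\sL$, $\sT$ and $\sB$.
Lemma \ref{lem:Y} gives $\phi(1,b)\le\phi(1,b-1)/2$.
Since $\phi$ is symmetric, $\phi(a,b)\le2^{-\max(a,b)}$.
This is at most $2^{-ab/720}$ when $\min(a,b)<720$.
\end{proof}

\section{Upper bounds on the degree}
\label{sec:upper}

\subsection{The treewidth of a random half}

We write $G[S]$ for the subgraph of $G$ induced by $S$.

\begin{theorem}
\label{thm:half}
Let $G$ be a planar graph with $n$ vertices, and let $S$ contain each vertex independently with probability $p\le1/2$.
For every integer $k\ge1$,
\[
 P\bigl(\tw(G[S])\ge8k-1\bigr)\le n^4e^{-c_0k^2}.
\]
\end{theorem}

\begin{proof}
By monotonicity we may assume that $p=1/2$ and that $G$ is connected.
Call the vertices of $S$ black.
Fix a drawing of $G$ on the sphere, and connected sets $K_1\subset\cdots\subset K_n=V$ with $|K_j|=j$.

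For $j<n$, let $U$ be the set of neighbors of $K_j$ outside $K_j$.
Contract $K_j$ to a vertex $z$, discard loops and repeated edges, and list $U$ in the order around $z$ from a fixed starting point.
Given a division of this list into four nonempty consecutive parts $U_1,\ldots,U_4$, replace $z$ by a small 4-cycle whose $i$th vertex receives the edges to $U_i$.
Taking the inside of this cycle as the outer face, we obtain a quad with inner vertices $V\setminus K_j$.
There are at most $n^4$ such quads, and they do not depend on $S$.
By Theorem \ref{thm:cross}, it suffices to show that $\tw(G[S])\ge8k-1$ implies $\cE(k,k)$ in one of them.

Let $\mathcal B$ be a bramble of $G[S]$ of order at least $8k$, and let $\mathcal B_j$ consist of its members that miss $K_j$.
The order falls by at most one at each step from $\mathcal B$ to $\mathcal B_1,\mathcal B_2,\ldots$, and it ends at zero.
Choose $j$ for which it equals $4k$.
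Then $\mathcal B\setminus\mathcal B_j$ has order at least $4k$.

For $|X|<4k$, some members of $\mathcal B_j$ miss $X$, and all of these lie in one component $C(X)$ of $G[S\setminus(K_j\cup X)]$.
This component decreases as $X$ increases.
Some member of $\mathcal B\setminus\mathcal B_j$ also misses $X$, so a black path avoiding $X$ joins $C(X)$ to $K_j$.
Hence $C(X)$ meets $U$.

For $A\subset U$, let $\sigma(A)$ be the least size of a set $X$ with $|X|<4k$ and $C(X)\cap A=\emptyset$, and let $\sigma(A)=4k$ if there is no such set.
Then $\sigma$ is subadditive, is at most one on singletons, and satisfies $\sigma(\emptyset)=0$ and $\sigma(U)=4k$.
So we can cut off consecutive parts $U_1,U_2,U_3$ with $\sigma(U_i)=k$, and the remainder has $\sigma(U_4)\ge k$.
For $|X|<k$, the component $C(X)$ meets all four parts.
By Menger's theorem, $G[S\setminus K_j]$ has $k$ disjoint paths from $U_1$ to $U_3$, and $k$ disjoint paths from $U_2$ to $U_4$.
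\end{proof}

\subsection{From districts to windows}

Suppose that each district has at most $\Delta\ge1$ neighbors, and let $S\subset V$.
In a tree decomposition of $G[S]$, replace each bag by the set of vertices within distance $r-1$ of it in $G[S]$.
The new bags containing $v$ correspond to the old bags that meet a connected set, the ball around $v$, so they form a subtree.
Every window contained in $S$ lies in a new bag.
Hence
\begin{equation}
\label{power}
 \tw\bigl(H(\cZ_r(G[S]))\bigr)+1\le r\Delta^{r-1}\bigl(\tw(G[S])+1\bigr).
\end{equation}
For $r=2$ we have $H(\cZ_2(G[S]))=G[S]$, and the factor $r\Delta^{r-1}$ is not needed.

\begin{proof}[Proof of Theorem \ref{thm:label} (i) and the upper bounds in Theorem \ref{thm:main}]
For a class $A$ of group $i$, let $S_A$ be the set of districts with labels in $A$.
For fixed $i$ these sets are disjoint, and every window of group $i$ with at least two districts lies in one of them.
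Each $S_A$ contains the districts independently with probability $\pi(A)\le1/2$.
There are at most $g|\Lambda|$ classes in all.
Apply Theorem \ref{thm:half} to each, with $k=O(\sqrt{\log n})$ chosen so that $g|\Lambda|n^4e^{-c_0k^2}\le1/n$.
Then (\ref{power}) and (\ref{degtw}) prove Theorem \ref{thm:label} (i).

The degree never exceeds $n$, so Algorithm \ref{alg:parity} shows that $d=O(\sqrt{\log n})$ for $g\ge2^r-1$.
Planar graphs have treewidth $O(\sqrt n)$ by the separator theorem \citep{LT79}.
Thus (\ref{power}) with $S=V$ gives $d=O(\sqrt n)$ for every $g$.
\end{proof}

\section{Lower bounds on the degree}
\label{sec:lower}

\subsection{A family of maps}

Let $\mathbb T_m$ be the $m\times m$ rhombus of the triangular lattice.
We call its vertices \textit{hubs}.
Replace each of its edges by $D$ paths of each of the lengths $2,\ldots,L$, all internally disjoint.
We call these paths \textit{links}.
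The resulting graph $G(m,L,D)$ is planar, has at most $4DL^2m^2$ vertices, and has at most $6DL$ neighbors per vertex.

Suppose that the windows of this graph are split at random, and fix a group $i$.
A link is \textit{active} if its ends are connected through windows of group $i$ contained in the link.
We say that the splitting is \textit{$(\alpha,\kappa)$-linked} if its randomness can be revealed, first hub by hub and then link by link, so that the following conditions hold.
\begin{itemize}
\item[(a)] Each hub is declared good or bad, and is good with conditional probability at least $\alpha$.
\item[(b)] For each edge of $\mathbb T_m$ with two good ends there is a length, determined once the hubs are revealed, such that each of its links of that length is active with conditional probability at least $\kappa$.
\end{itemize}

\begin{lemma}
\label{lem:lattice}
Suppose that the splitting is $(\alpha,\kappa)$-linked, with $\alpha,\kappa\in(0,1)$.

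(i) With probability at least $(\alpha\kappa^3)^{m^2}$, $\deg(\cZ^{(i)})\ge m-1$.

(ii) If $\alpha>1/2$ and $D\ge D_0$, then $\deg(\cZ^{(i)})\ge cm$ with probability $1-o(1)$ as $m\to\infty$.
Here $D_0$, $c>0$ and the error term depend only on $\alpha$ and $\kappa$.
\end{lemma}

\begin{proof}
Call an edge of $\mathbb T_m$ open if it has a bad end or an active link.
The good hubs and open edges stochastically dominate independent choices with probabilities $\alpha$ and $1-(1-\kappa)^D$.
The graph $H(\cZ^{(i)})$ contains a subdivision of the graph formed by the good hubs and the open edges between them.
If the latter graph crosses the rhombus by $k$ disjoint paths in each of the two directions, the unions of one path of each direction form a bramble of order at least $k$.
Then $\deg(\cZ^{(i)})\ge k-1$ by (\ref{degtw}).

For (i), require that all $m^2$ hubs be good and all edges, at most $3m^2$ in number, be open.
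For (ii), take $D_0$ with $p=\alpha(1-(1-\kappa)^{D_0})^6>1/2$.
Allot each edge to one of its ends, and keep a hub if it is good and its allotted edges are open.
The kept hubs dominate site percolation at density $p$.
At any density above $1/2$, the rhombus has a number of disjoint crossings proportional to $m$ in each direction, with probability tending to one \citep[Chapter 11]{Kesten82}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:label} (ii)]
Let $A$ be a class of group $i$ with $\pi(A)>1/2$, and call a hub good if its label is in $A$.
Any $x,y\in A$ are joined by a chain of overlapping multisets that are sent to group $i$ with positive probability.
By going back and forth if necessary, we can lay out this chain along a path of length at least two, with end labels $x$ and $y$.
A link of that length with these end labels is active with positive probability.
Given the labels of the hubs, different links are independent.
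As $A$ is finite, the splitting is $(\alpha,\kappa)$-linked for some $\alpha>1/2$, $\kappa>0$ and $L$, whatever $m$ and $D$ are.
Apply Lemma \ref{lem:lattice} (ii).
\end{proof}

\subsection{Arbitrary blind splittings}

A general blind splitting has no labels, so we have to find a substitute for a large class.
We first prove a stable variant of the covering bound of \citet{FG91} for blocks of mass one half.

\begin{lemma}
\label{lem:cover}
For $r\ge2$ and $g\ge1$ there is $\eta\in(0,1/2]$ with the following property.
Consider $g$ partitions of a finite probability space.
Let $M$ be the largest mass of a block, and let $u$ be the probability that $r$ independent points lie in no common block.
If $u<\eta$, then $M\ge1/(2g)$.
If moreover $g\le2^r-2$, then $M\ge1/2+\eta$.
\end{lemma}

\begin{proof}
The first assertion follows from $1-u\le gM$.

We next show that $u=0$ and $M\le1/2$ imply $g\ge2^r-1$.
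Discard the points of mass zero.
For points $x_1,\ldots,x_j$, let $g_j$ be the number of partitions in which they share a block.
Then $g_1=g$, and $g_j\ge1$ for $j\le r$.
If $x_{j+1}$ is chosen at random, $E[g_{j+1}]\le g_j/2$, while the choice $x_{j+1}=x_1$ gives $g_{j+1}=g_j$.
So some choice gives $g_{j+1}<g_j/2$, that is, $g_j\ge2g_{j+1}+1$.
Iteration yields $g\ge2^r-1$.

Now let $g\le2^r-2$.
In each partition, repeatedly merge two blocks whose total mass is at most $1/2$.
This leaves at most three blocks, does not increase $u$, and creates no new block of mass above $1/2$.
After merging, $M$ and $u$ are continuous functions of a probability distribution on $\{1,2,3\}^g$.
We have shown that $\max(M-1/2,u)$ is positive on the compact set of these distributions.
Take $\eta$ no larger than its minimum.
\end{proof}

For a deterministic $\chi$, call a sequence $(z_0,\ldots,z_{l(r-1)})$ in $V$ an \textit{$i$-chain} of length $l(r-1)$ if each of the sets
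$\{z_{h(r-1)},\ldots,z_{(h+1)(r-1)}\}$, $0\le h<l$, has $r$ elements and is sent to $i$ by $\chi$.

\begin{lemma}
\label{lem:robust}
For $r\ge2$ and $g\ge1$ there are $\alpha_0,\kappa_0>0$, $L$ and $n_0$, with $\alpha_0>1/2$ when $g\le2^r-2$, such that the following holds.
For $n\ge n_0$ and every deterministic $\chi$, there are a group $i$ and a set $A\subset V$ with $|A|\ge\alpha_0n$ such that, for all $x,y\in A$ and some $s\in\{2,\ldots,L\}$ depending on them,
\[
 P\bigl((x,z_1,\ldots,z_{s-1},y) \mbox{ is an $i$-chain}\bigr)\ge\kappa_0 ,
\]
where the $z_j$ are independent and uniform on $V$.
\end{lemma}

\begin{proof}
For $x\ne y$, let $w_i(x,y)$ be the proportion of the $r$-sets containing $x$ and $y$ that are sent to $i$, and let $w_i(x,x)=0$.
For sets of arguments, $w_i$ denotes the corresponding sum.
Put $\theta=\eta/(2gr)$.
For each $i$, start from the single block $V$, and split a block $A$ into $S$ and $A\setminus S$ whenever
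$w_i(S,A\setminus S)<\theta|S||A\setminus S|$.
In the final partition, the sum of $w_i$ over the separated pairs is at most $\theta\binom n2$.
So a uniform $r$-set is sent to $i$ without lying in a block of this partition with probability at most $(r-1)\theta$.

For the $g$ partitions and the uniform measure, we thus have $u\le gr\theta+r^2/n<\eta$ when $n$ is large.
Let $\alpha_0$ be $1/2+\eta$ if $g\le2^r-2$, and $1/(2g)$ otherwise.
Lemma \ref{lem:cover} gives $i$ and a block $A$ with $|A|\ge\alpha_0n$.
Writing $w=w_i$, we have
\begin{equation}
\label{cut}
 w(S,A\setminus S)\ge\theta|S||A\setminus S|\quad\mbox{for all } S\subset A.
\end{equation}
Put $\delta=\theta\alpha_0/8$.
By (\ref{cut}), $w(y,A)\ge4\delta n$ for each $y\in A$ when $n$ is large.

Fix $x\in A$, and define $f_1(y)=w(x,y)$ and $f_{l+1}(y)=n^{-1}\sum_{z\in V}f_l(z)w(z,y)$.
Let
\[
 S_1=\{y\in A\mid w(x,y)\ge\delta\},\qquad
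 S_{k+1}=S_k\cup\{y\in A\mid w(S_k,y)\ge\theta\delta n/2\}.
\]
Then $|S_1|\ge\delta n$, and by induction $f_1+\cdots+f_k\ge\delta(\theta\delta/2)^{k-1}$ on $S_k$.
By (\ref{cut}), the average of $w(S_k,y)$ over $y\in A\setminus S_k$ is at least $\theta\delta n$, and each term is at most $n$.
So a proportion at least $\theta\delta/2$ of $A\setminus S_k$ enters $S_{k+1}$.
It follows that $|A\setminus S_k|\le\delta n$ for some $k\le2+2/(\theta\delta^2)$.
For this $k$ and every $y\in A$, we have $w(S_k,y)\ge3\delta n$, and therefore
\[
 f_2(y)+\cdots+f_{k+1}(y)\ge3\delta^2(\theta\delta/2)^{k-1}.
\]
For $s=l(r-1)$, the probability in the lemma equals $f_l(y)(1-O(1/n))$, where the last factor accounts for repetitions within an $r$-set.
Choose $l\in\{2,\ldots,k+1\}$ with $f_l(y)$ largest.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
We construct a random map on which every deterministic $\chi$ has the required expected degree.
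Averaging over a random $\chi$, and then fixing the best outcome of the map, gives the lower bound on $d$.

Take the constants of Lemma \ref{lem:robust}.
Choose $\varepsilon>0$ so that $L\varepsilon\le\kappa_0/2$ and $\alpha=\alpha_0-\varepsilon$ is positive, with $\alpha>1/2$ when $g\le2^r-2$.
Put $\kappa=\kappa_0/2$.
Take disjoint copies of $G(m,L,D)$ with at most $\varepsilon n$ vertices in total, place them on $V$ by a uniform random injection, and leave the other districts isolated.
Given $\chi$, take $i$ and $A$ from Lemma \ref{lem:robust}, and call a hub good if it is placed in $A$.

Reveal the copies one after another.
Each newly placed vertex is uniform on at least $(1-\varepsilon)n$ unused districts, so its conditional law is within $\varepsilon$ of the uniform law on $V$ in total variation.
The joint law of the interior of a link is thus within $L\varepsilon$ of that of independent uniform points.
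A link that is placed on an $i$-chain is active.
Hence, conditionally on the earlier copies, the splitting of each copy is $(\alpha,\kappa)$-linked.

If $g\le2^r-2$, use one copy, with $D=D_0$ and $m=\lfloor(\varepsilon n/(4DL^2))^{1/2}\rfloor$.
Lemma \ref{lem:lattice} (ii) gives degree $\Omega(\sqrt n)$ with probability tending to one.

For arbitrary $g$, use $\lfloor\sqrt n\rfloor$ copies, with $D=1$ and the largest $m$ such that $(\alpha\kappa^3)^{m^2}\ge n^{-1/4}$.
Then $m=\Theta(\sqrt{\log n})$, and the copies have $o(n)$ vertices in total.
By Lemma \ref{lem:lattice} (i), the degree is at least $m-1$, except with probability at most $(1-n^{-1/4})^{\lfloor\sqrt n\rfloor}\to0$.

Both estimates are uniform in $\chi$, and in both cases we may take $\Delta_0=6DL$.
\end{proof}

\section{Summary and additional remarks}
\label{sec:summary}

For connected windows of at most $r$ districts, on planar maps with a sufficiently large fixed bound on the number of neighbors, blind splitting lowers the worst-case order of the degree exactly when there are at least $2^r-1$ groups.
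The order then drops from $\sqrt n$ to $\sqrt{\log n}$, and no larger fixed number of groups lowers it further.

For $r\ge3$, a bound on the number of neighbors is necessary.
In a star, any two leaves share a window, so the graph $H$ of some group has $\Omega(n^2/g)$ edges and treewidth $\Omega(n/g)$.

The lower bounds concern the degree of this recursion, and not the cost of every possible algorithm for the $p$-value.
The results are also asymptotic.
Our proof gives a value of $c_0$ below $10^{-6}$, and so makes no useful numerical prediction for a map with 44 districts.

The best constant in Theorem \ref{thm:cross} remains open.
The proof shows that $P(\cE(a,b))\le2^{-ab}$ when $a=1$ or $b=1$, and the $a\times b$ grid attains this value for all $a$ and $b$.
We do not know whether this bound holds for every quad.

\end{document}
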